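# Least Squares on a Paraboloid and the Levenberg-Marquardt Algorithm: Undecidable Damping, Convergence Rate and Limit under Two Classical Update Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what can be predicted about a Levenberg-Marquardt run when the model is completely known. The algorithm is unscaled and works in exact arithmetic. Its damping is multiplied or divided by a fixed factor $\nu>1$, according either to Marquardt's success test ($\eta_1=0$) or to a gain ratio test with lower threshold $\eta_1$. These constants are rational.

For $\nu>2(1-\eta_1)$, the update of the damping is shown to simulate any counter machine while the iterates converge linearly to the minimum of a strongly convex least squares norm. As a result, there is one model for which neither the lower limit of the damping nor the rate of convergence can be computed from a rational starting point. For $\nu>2$, there is a second model for which it is undecidable whether the run converges to a saddle point.

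Both models are paraboloids with exactly tuned algebraic coefficients. The first simulation holds on open sets of starting points, and it is insensitive to changes of the model beyond second order.

## 1 Introduction

The method of Levenberg [12] and Marquardt [13] is the usual tool for fitting nonlinear models to data. Its global convergence theory is classical [16]. At solutions with a nonzero residual, sufficient conditions for linear convergence are known ([2], [3]). These results bound the error. They do not say which values the adaptive damping $\lambda_k$ ends up taking, or which rate is actually achieved.

Guyon and Le Riche [9] proposed an answer. They argued that $\lambda_k$ settles near a threshold fixed by the parameter sensitivities and the model curvatures, and that it vanishes when the curvatures are moderate. The damping history would then be a free measurement of curvature, and they supported this with a one-parameter example. Their proposal raises a general question: is there a law that gives the asymptotic damping, and with it the rate, from the model and the starting point?

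We prove that no computable law exists, either for the update rule of [9] with $\nu>3/2$ or for Marquardt's rule with $\nu>2$. The customary value $\nu=10$ is covered in both cases. The least squares problem is the search for the point of a fixed elliptic paraboloid that is nearest to a given point. As the run converges, its damping repeatedly dips and recovers, and the depths of the dips spell out the execution of an arbitrary program (Theorem 1). For $\nu>2$, two more parameters make the outcome of the run undecidable as well (Theorem 2). All statements concern the unscaled algorithm in exact arithmetic, and specially constructed models.

Undecidability is well known for dynamical systems whose law can be designed freely. Examples are piecewise affine maps ([15], [10], [4]) and the basins of analytic maps [8]. We borrow from that literature the storage of integers in real coordinates. Among numerical methods, the good starting points of Newton's iteration can form a set that is undecidable in the real number model [5], which is a different notion from the Turing undecidability used here. The simplex method [7] and online gradient descent [6] can carry out polynomial space computations on instances of growing size. Convergence to a strict saddle has probability zero for many first order methods [11], including a line search whose step eventually stabilizes [17]. We know of no earlier simulation of unbounded computations by the step control of a standard descent method on a fixed strongly convex objective.

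Section 2 linearizes the algorithm. Section 3 writes a program as a product of symmetric matrices, and Section 4 makes the damping rule generate that product. Sections 5 and 6 contain the two theorems. The background facts that are used are collected in an appendix.

## 2 The Algorithm Near a Stationary Point

### 2.1 Terminology and Issues

Let $f:\mathbb R^n\to\mathbb R^m$ be the model, $z$ the data, and $J(x)=\frac12\|f(x)-z\|^2$. A *trial* at $(x,\lambda)$ computes

$$d=(\nabla f^T\nabla f+\lambda I)^{-1}\nabla f^T(f-z),\qquad \rho=\frac{J(x)-J(x-d)}{J(x)-\frac12\|f-z-\nabla f\,d\|^2},\tag{1}$$

with $f$ and $\nabla f$ evaluated at $x$. The trial is *accepted*, and $x$ is replaced by $x-d$, if $\rho>0$. The damping is then updated by one of two rules.

- **Rule (G).** Here $0<\eta_1<\eta_2<1$. Multiply $\lambda$ by $\nu$ if $\rho<\eta_1$, divide it by $\nu$ if $\rho>\eta_2$, and keep it otherwise. This is the rule of [9, Section 5], where $\eta_1=1/4$ and $\eta_2=3/4$, with the expected progress read as the usual denominator in (1).
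- **Rule (M).** Divide $\lambda$ by $\nu$ if the trial is accepted, and multiply it by $\nu$ if not [13]. Here we set $\eta_1=\eta_2=0$.

There are no stopping tolerances. We write $x_k$ for the point reached after $k$ accepted trials, and $\lambda_k$ for the damping of the next accepted trial. The constants $\nu,\eta_1,\eta_2$ and the initial damping are rational, and throughout

$$\nu>1,\qquad \nu>2(1-\eta_1).\tag{2}$$

Multiplying $f$ and $z$ by a constant multiplies the scale of the damping by its square. We may therefore take the initial damping to be $1/\nu$.

### 2.2 Linearized trials

Let $0$ be a stationary point of $J$. Define

$$B=\nabla f(0)^T\nabla f(0),\qquad S=\nabla^2J(0)-B,\qquad T(\lambda)=(B+\lambda I)^{-1}(\lambda I-S).$$

**Proposition 1 (Linearized trial)**
*Let $f$ be $C^3$, let $B+S$ be nonsingular, and fix $\lambda>0$. As $x\to0$, the trial point is $T(\lambda)x+O(\|x\|^2)$, and*

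$$\rho=1-\frac{d^TSd}{d^T(B+2\lambda I)d}+O(\|x\|),\qquad\text{where } d=x-T(\lambda)x.\tag{3}$$

*proof:* The gradient of $J$ is $(B+S)x+O(\|x\|^2)$, which gives the trial point. Up to $O(\|x\|^3)$, the denominator in (1) is $\frac12d^T(B+2\lambda I)d$, and the numerator is that quantity minus $\frac12d^TSd$. Finally, $\|d\|$ is comparable to $\|x\|$. □

The *linearized algorithm* is obtained by dropping both remainders. Its decisions depend only on $\lambda$ and on the line spanned by $x$.

A *word* $w$ is a finite list of dampings, called its letters. Its length is $|w|$, and $T(w)$ is the product of the corresponding matrices, the first letter acting first.

### 2.3 Paraboloid models

Any positive definite $B$ and symmetric $S$ are realized by

$$f(x)=\begin{pmatrix}B^{1/2}x\\ \frac12x^TSx\end{pmatrix},\qquad z=\begin{pmatrix}0\\-1\end{pmatrix},\qquad J(x)=\tfrac12x^TBx+\tfrac12\left(1+\tfrac12x^TSx\right)^2.\tag{4}$$

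If $S$ is positive definite, then $J$ is strongly convex and its minimizer is $0$.

## 3 Programs as Products of Symmetric Matrices

### 3.1 Counter programs

A counter program has finitely many states $q$, and $h$ counters with values in $\mathbb N$. In each state it does one of four things: it increments a counter, decrements a counter known to be positive, does nothing, or tests whether a counter is zero. A test state has two outgoing *edges*, and every other state has one. On input $i$, the program starts in a state $q_0$ with counters $(i,0,\dots,0)$.

Let $\mathcal H\subset\mathbb N$ be recursively enumerable. By Appendix A, there is a program with the following properties.

- **(P1)** No edge joins a state to itself. Two states are joined by at most one edge, counting both directions.
- **(P2)** There is a loop of three idle states, whose edges are called *final*. The execution enters this loop if and only if $i\in\mathcal H$.
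- **(P3)** There are a nonfinal edge $e^*$ and an integer $L$ such that, before the final loop is entered, at most $L$ consecutive transitions avoid $e^*$.

Property (P3) is used only in Section 6. Number the edges $1,\dots,E$ so that the final edges come last and, in each test, the edge "nonzero" comes after the edge "zero".

### 3.2 Encoding

Let $0<\alpha<1$ and $\kappa>0$. The counters $c_1,\dots,c_h$ are stored as

$$s=(1,\alpha^{c_1},\dots,\alpha^{c_h})\in\mathcal K=\{1\}\times([0,\alpha]\cup\{1\})^h.$$

The set $\mathcal K$ is compact. An edge $e$ acts on $s$ by a diagonal matrix $A_e$. This matrix is the identity, except for one entry $\alpha$ in an increment or one entry $1/\alpha$ in a decrement. Each pair $(q,s)$ with $s\in\mathcal K$ has one *active edge*, a counter being read as zero when its coordinate equals $1$.

Put $D=(E+1)(h+1)$. Split $\mathbb R^D$ into blocks of size $h+1$: a block $0$, and one block for each edge. Let $V$ be the subspace on which block $0$ vanishes. Given square matrices $Y=(Y_1,\dots,Y_E)$ of size $h+1$, define $P_q:\mathbb R^{h+1}\to\mathbb R^D$ by

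$$(P_qs)_0=s,\qquad (P_qs)_e=\begin{cases}\kappa s&\text{if $e$ leaves }q,\\ Y_es&\text{if $e$ enters }q,\\0&\text{otherwise.}\end{cases}$$

For now $Y=0$. Small nonzero values will be needed in Section 4.2.

Each edge also has a linear form $F_e$ on $\mathbb R^D$, its *flag*. If $e$ is the "nonzero" edge of a test, $F_e$ is the first coordinate of block $e$ minus the coordinate of the tested counter in that block. For every other edge, $F_e$ is the first coordinate of block $e$.

If $Y=0$ and $e$ is active at $(q,s)$, our numbering gives

$$\kappa(1-\alpha)\le F_eP_qs\le\kappa,\qquad F_{e'}P_qs=0\quad\text{for }e'>e.\tag{5}$$

### 3.3 Symmetric transitions

Let $P$ have full column rank, let $P^\dagger$ be its pseudo-inverse, and let $P^TR$ be symmetric. Then

$$W=RP^\dagger+(RP^\dagger)^T-(P^\dagger)^T(P^TR)P^\dagger\quad\text{is symmetric, and}\quad WP=R.\tag{6}$$

For $0<\delta<1$, let $M^0$ be the identity on block $0$ and $(1-\delta)I$ on $V$.

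**Proposition 2 (Symmetric transitions)**
*Let $Y=0$. For each edge $e$ from $q$ to $q'$, there is a symmetric matrix $M_e^0$ with $M_e^0P_q=P_{q'}A_e$. For fixed $\delta$, it tends to $M^0$ as $\kappa\to0$ and $\alpha\to1$.*

*proof:* Put $R=P_{q'}A_e-M^0P_q$. Since $q\ne q'$, we have $P_q^TP_{q'}=I$. Hence $P_q^TR=A_e-P_q^TM^0P_q$ is symmetric. Take $M_e^0=M^0+W$, with $W$ given by (6). In the stated limit, $R\to0$ and $P_q^\dagger$ stays bounded. □

## 4 Damping Cycles

When $S=I$, the linearized algorithm takes the simple form

$$T(\lambda)=(\lambda-1)(B+\lambda I)^{-1},\qquad \rho=1-\frac1{\beta+2\lambda},\qquad \beta=\frac{d^TBd}{d^Td}.\tag{7}$$

The quotient $\beta$ is the parameter sensitivity of [9]. The algorithm compares $\beta+2\lambda$ with the three numbers

$$1,\qquad \Lambda_1=\frac1{1-\eta_1},\qquad \Lambda_2=\frac1{1-\eta_2}.$$

A step with $\lambda=1$, called a *unit step*, annihilates $x$. We shall take $S$ slightly different from $I$, so that a unit step leaves a small remainder in a subspace of our choice. That remainder will hold the next configuration of the program.

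### 4.1 A two-parameter clock

By (2), $b_*=\Lambda_1-2/\nu$ is positive. Choose rationals $0<b_-<b_*<b_+$ so close to $b_*$ that every $\beta\in[b_-,b_+]$ satisfies

$$\begin{aligned}&\beta+2/\nu^2<\Lambda_1<\beta+2,\\ &1<\beta+2/\nu<\Lambda_2\quad\text{under (G)},\\ &\beta+2>\Lambda_2\quad\text{if }b_*+2>\Lambda_2.\end{aligned}\tag{8}$$

We also require $b_++2\nu^{-j}\neq1$ for all integers $j\ge1$. Put $p=1$ if $b_*+2>\Lambda_2$, and $p=2$ otherwise. Under (M), $p=1$.

The *test run of depth* $j\ge2$ uses $B=\operatorname{diag}(b_-,b_+)$ and $S=I$, and starts at $x=(x_-,x_+)=(\varepsilon,1)$. The steps with dampings $\nu^{-1},\dots,\nu^{-j}$ are imposed. The linearized algorithm then takes over at $\lambda=\nu^{-j-1}$.

**Proposition 3 (Clock)**
*There are depths $2=j_1<\dots<j_E$ such that the following holds for all small $\varepsilon>0$ outside a discrete set.*

1. *The test run of depth $j_e$ reaches $\lambda=1$. The steps made before that form a word $w_e$, which consists of a word $w_e^\circ$ independent of $\varepsilon$ followed by $N_e$ letters $1/\nu$. The unit step is accepted. After it, $\lambda$ is divided by $\nu$ if $p=1$ and kept if $p=2$. No gain ratio used up to that point equals $0$, $\eta_1$ or $\eta_2$.*
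2. *The smallest letter of $w_e$ is below $1/\nu$ and strictly decreases with $e$. Every $w_e$ has length at least $2j_E$. The words of the final edges are strictly shorter than all the others.*
3. *As $\varepsilon\to0$, each $N_e$ takes every large integer value on some interval of $\varepsilon$, and the differences $N_e-N_{e'}$ stay bounded.*

*proof:* By (8), every trial with $\lambda\le\nu^{-2}$ raises the damping, so the run first climbs to $\lambda=1/\nu$. For small $\varepsilon$, these trials are accepted or rejected as they would be with $\beta=b_+$. This defines the prefix $w^\circ$, whose smallest letter is $\nu^{-j}$ or $\nu^{-j-1}$.

A step with damping $\lambda<1$ increases $\log|x_-/x_+|$ by

$$\chi(\lambda)=\log\frac{b_++\lambda}{b_-+\lambda}>0.$$

At $\lambda=1/\nu$, $\beta$ is a strictly decreasing function of $|x_-/x_+|$, which goes from $b_+$ to $b_-$. As long as $\beta>b_*$, the trial is accepted. The damping then stays at $1/\nu$ under (G), and returns there after one rejection under (M).

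We discard the discrete set of $\varepsilon$ for which $\beta=b_*$ occurs. The first trial with $\beta<b_*$ then raises the damping to $1$. It is accepted under (G) and rejected under (M). This description proves item 3. It also gives

$$\sum_{\lambda\in w}\chi(\lambda)=\log(1/\varepsilon)+O(1),\tag{9}$$

where the bound on the remainder does not depend on $j$, once $\varepsilon$ is small enough for that $j$.

By (8), the unit step is accepted and does not raise the damping. If $p=1$, it lowers the damping. If $p=2$, the rule is (G), so the preceding trial was accepted. By (7), the new vector $d$ is proportional to $(B+I)^{-1}$ times the preceding one, so $\beta$ has decreased further. Thus $\beta+2<b_*+2\le\Lambda_2$, and the damping is kept. Item 1 follows.

Choose depths with $j_{e+1}\ge j_e+2$, which orders the smallest letters. Equation (9) can be written

$$|w|\,\chi(1/\nu)=\log(1/\varepsilon)-\sum_{\lambda\in w^\circ}\big(\chi(\lambda)-\chi(1/\nu)\big)+O(1).$$

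Since $\chi$ is strictly decreasing, the sum tends to infinity with $j$. Taking the last three depths large therefore makes their words the shortest. All lengths exceed $2j_E$ when $\varepsilon$ is small. □

### 4.2 Construction of the model

Fix a rational $\varepsilon$ as in Proposition 3.

**Proposition 4 (One cycle executes one transition)**
*There are a positive diagonal rational matrix $B$, nonzero numbers $g_e$, and rationals $\kappa,\delta,\alpha$ with $1/2<1-\delta/2<\alpha<1$, which have the following property. For every small rational $t>0$, there are real algebraic matrices $S$, $X$ and $Y$ such that:*

1. *If $e$ is active at $(q,s)$, the linearized algorithm started at $x=XP_qs$ and $\lambda=1/\nu$ accepts the word $w_e$, then makes $p$ unit steps, and is back at $\lambda=1/\nu$. We call this a cycle. Its gain ratios stay away from $0,\eta_1,\eta_2$, uniformly in $q$, $s$ and $t$.*
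2. *For each edge $e$ from $q$ to $q'$, the matrix $Z_e=T(1)^pT(w_e)$ has its range in that of $X$, and there is a matrix $M_e$ with*
$$Z_eX=t^pg_eXM_e,\qquad M_eP_q=P_{q'}A_e.$$
3. *For $v\in V$, one has $M_ev=P_{q'}s'+v'$ with $v'\in V$, $\|s'\|\le\|v\|$ and $\|v'\|\le(1-\delta/2)\|v\|$.*

*As $t\to0$, $S$ tends to $I$ and $X$ tends to a matrix of full column rank.*

*proof:* **Form of the matrices.** Let

$$B=\operatorname{diag}(b_-I_D,\ b_1I_D,\dots,b_EI_D,\ \Omega I_{D+E}),\qquad Xy=(\varepsilon y,\ X_1y,\dots,X_Ey,\ X_\Omega y).$$

The $X_e$ are symmetric positive definite $D\times D$ matrices, $\Omega$ is a large integer, and

$$X_\Omega y=(y,\ \Omega^{j_1-1}F_1y,\dots,\Omega^{j_E-1}F_Ey).$$

The last block will select the depth of the cycle. The middle blocks will perform the transition, and the first block will end the cycle. Put

$$C=(B+I)X,\qquad S=I-t\,CQC^T,$$

where $Q=I$ if $p=1$, and $Q=(C^TX)^{-1/2}$ if $p=2$. Then $T(1)=tXQC^T$, so in both cases $T(1)^p=t^pXC^T$. Consequently the range of $Z_e$ lies in that of $X$, and

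$$Z_eX=t^pXG_e,\qquad G_e=C^TT(w_e)X.$$

The matrix $G_e$ depends smoothly on $t$ and on $X_1,\dots,X_E$. At $t=0$, (7) gives

$$G_e=\varepsilon^2\psi_e(b_-)I+\sum_{e'=1}^E\psi_e(b_{e'})X_{e'}^2+\psi_e(\Omega)X_\Omega^TX_\Omega,\qquad \psi_e(b)=(b+1)\prod_{\lambda\in w_e}\frac{\lambda-1}{b+\lambda}.\tag{10}$$

We now fix the parameters in order.

**Choice of $b_1,\dots,b_E$.** Take $t=0$, omit the last block, and impose the first $j_e$ steps. If all $b_{e'}=b_+$ and all $X_{e'}=E^{-1/2}I$, the run from any $Xy\ne0$ has the same gain ratios as the test run. By continuity, its decisions remain those of Proposition 3, with a uniform margin, whenever the $b_{e'}$ are near $b_+$ and $(X_{e'})$ lies in a small compact neighbourhood $\mathcal N$ of that tuple.

The functions $\psi_e$ are linearly independent, because $\psi_e$ has a pole at minus the smallest letter of $w_e$ and $\psi_1,\dots,\psi_{e-1}$ do not. Being analytic, they are independent on every interval of positive numbers. Hence we can choose rationals $b_{e'}$ near $b_+$ such that the matrix $(\psi_e(b_{e'}))$ is nonsingular. Put

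$$g_e=\varepsilon^2\psi_e(b_-)+\frac1E\sum_{e'}\psi_e(b_{e'}).$$

This number is nonzero, since $\psi_e$ has constant sign for $b>0$.

Squaring is a diffeomorphism of the positive definite matrices. So the map $(X_{e'})\mapsto(G_e)$ in (10) is a local diffeomorphism between tuples of symmetric matrices. Without the last term of (10), it maps the interior of $\mathcal N$ onto a neighbourhood of $(g_eI)$.

**Choice of $\delta,\kappa,\alpha$.** Choose $\delta$ small, and then $\kappa$ and $1-\alpha$ much smaller. By Proposition 2, $(g_eM_e^0)$ lies in the neighbourhood just found. Moreover, $M_e^0$ is so close to $M^0$ that it satisfies item 3 with room to spare.

**Choice of $\Omega$.** The last term of (10) is $O(\Omega^{2j_E-1-|w_e|})=O(1/\Omega)$. So for large $\Omega$ there is a tuple $(X_{e'})$ in the interior of $\mathcal N$ such that

$$G_e=g_eM_e^0\quad\text{for every $e$, at } t=0.\tag{11}$$

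We check the decisions at $t=0$ and $Y=0$. Let $e$ be active at $(q,s)$. By (5), the last block of $XP_qs$ has norm of exact order $\Omega^{j_e-1}$, while the other blocks have order $1$. Each step with $\lambda<1$ multiplies the last block by a factor of order $1/\Omega$.

In the first $j_e$ trials, the last block of $d$ therefore has order at least $1$, and $\beta$ has order $\Omega$. These trials are accepted and lower the damping, so they are exactly the imposed steps of the test run. Afterwards the last block of $d$ is $O(1/\Omega)$, and so is its contribution to $\beta$. The run then follows Proposition 3 up to and including the first unit step.

These estimates are uniform over $\mathcal N$ and $\mathcal K$. Also, since $\|X_\Omega y\|\ge\|y\|$, the Rayleigh quotient of $B$ has order $\Omega$ on the whole range of $X$. Fix $\Omega$ so large that all of the above holds and this quotient exceeds $\Lambda_2$.

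**Exact transitions for $t>0$.** For $t>0$, $G_e$ need not be symmetric. This defect is absorbed by $Y$. Consider the equations

$$G_eP_q=g_eP_{q'}A_e\qquad\text{for each edge $e$ from $q$ to }q',\tag{12}$$

in the unknowns $X_1,\dots,X_E$ and $Y$. By (11), they have a solution with $t=0$ and $Y=0$. We show that their derivative with respect to the unknowns is onto at that solution.

Variations of the $X_{e'}$ produce arbitrary and independent symmetric variations of the $G_e$. By (6), they produce in equation $e$ every matrix $R$ for which $P_q^TR$ is symmetric. It remains to reach the antisymmetric part of $P_q^TR$.

A variation $\dot Y$ produces $R=g_e(M_e^0\dot P_q-\dot P_{q'}A_e)$. Since $M_e^0$ is symmetric,

$$P_q^TR=g_e\big(A_eP_{q'}^T\dot P_q-P_q^T\dot P_{q'}A_e\big)=-g_e\kappa\,\dot Y_eA_e.$$

The last equality uses (P1): no edge goes from $q'$ to $q$, and only $e$ goes from $q$ to $q'$. The right hand side is an arbitrary matrix, independently for each $e$. This proves that the derivative is onto.

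By the implicit function theorem, (12) has solutions for small $t$, and they tend to the initial one as $t\to0$. For rational $t$ they can be taken algebraic (Appendix A). With $M_e=G_e/g_e$, item 2 holds exactly, and item 3 holds by continuity.

Continuity and compactness also give item 1, up to and including the first unit step. If $p=2$, that step leads to the point $tXQG_eP_qs$, which lies in the range of $X$ and has norm of exact order $t$. The gain ratio of the second unit step is then $1-1/(\beta+2)+O(t)$ with $\beta>\Lambda_2$. This step is accepted and lowers the damping to $1/\nu$. □

The use of $Y$ is related to the fact that products of positive definite matrices can produce rotations [1].

## 5 Damping and Convergence Rate at a Minimum

### 5.1 Simulation by the nonlinear algorithm

**Theorem 1 (Undecidable damping and rate)**
*Consider rule (G) or (M) under assumption (2), and let $\mathcal H\subset\mathbb N$ be recursively enumerable. There are a model (4), with $B$ and $S$ positive definite and real algebraic, and constants $\bar\lambda>0$ and $0<R_-<R_+<1$, with the following property.*

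*For each $i\in\mathbb N$ there is an open truncated cone $K_i$ with vertex $0$, in which a rational point can be computed from $i$. Every run started in $K_i$ converges R-linearly to the minimizer $0$, and*

$$\begin{aligned}i\in\mathcal H&\ \Longrightarrow\ \liminf_k\lambda_k\le\bar\lambda/\nu,&&\limsup_k\|x_k\|^{1/k}\le R_-,\\ i\notin\mathcal H&\ \Longrightarrow\ \liminf_k\lambda_k\ge\bar\lambda,&&\liminf_k\|x_k\|^{1/k}\ge R_+.\end{aligned}$$

*The same holds, with possibly smaller cones, for every $C^3$ problem that has a stationary point at $0$ with the same $B$ and $S$.*

*In particular, if $\mathcal H$ is undecidable, no algorithm computes $\liminf\lambda_k$ or $\limsup\|x_k\|^{1/k}$ from a rational starting point, even to within a certain fixed accuracy.*

*proof:* Put $R_e=(t^p|g_e|)^{1/(|w_e|+p)}$. Let $R_-$ be the largest $R_e$ over the final edges, and $R_+$ the smallest over the other edges. The final words are strictly shorter, so $R_-<R_+$ for small $t$. Fix such a $t$, small enough also that $S$ is positive definite and all $t^p|g_e|\le1/2$. The constants $K$ below may depend on $t$ and on the model, but not on $i$ or $l$.

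Let $q_l,s_l,e_l$, for $l\ge0$, be the states, encoded counters and edges of the execution on input $i$. For a small rational $\varrho>0$, put $\varrho_i=\varrho\alpha^i$ and

$$K_i=\{\tau_0(XP_{q_0}s_0+\xi_0):\ 0<\tau_0<\varrho_i,\ \|\xi_0\|<\varrho_i\}.$$

Since $s_0=(1,\alpha^i,1,\dots,1)$ and the matrices are fixed and algebraic, a rational point of $K_i$ can be computed from $i$. Define $\tau_{l+1}=t^pg_{e_l}\tau_l$, so that $|\tau_l|\le2^{-l}\varrho_i$.

We prove by induction that cycle $l$ starts with $\lambda=1/\nu$ at a point

$$x=\tau_l\Big(X\big[P_{q_l}(s_l+\zeta_l)+v_l\big]+\xi_l\Big),\qquad v_l\in V,\tag{13}$$

where the errors $\zeta_l,v_l,\xi_l$ are small. Initially $\zeta_0=0$ and $v_0=0$.

By Proposition 1 and item 1 of Proposition 4, there is a fixed tolerance with the following property. If $|\tau_l|$ and the three errors are below it, the true algorithm takes the same decisions as the linearized algorithm started at $XP_{q_l}s_l$. The cycle then ends at $Z_{e_l}x+O(\tau_l^2)$. By items 2 and 3, this point has the form (13) with index $l+1$, and

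$$\begin{aligned}\|\xi_{l+1}\|&\le K|\tau_l|,\\ \|v_{l+1}\|&\le(1-\delta/2)\|v_l\|+K\|\xi_l\|,\\ \|\zeta_{l+1}-A_{e_l}\zeta_l\|&\le\|v_l\|+K\|\xi_l\|.\end{aligned}$$

The first two inequalities give $\|\xi_l\|+\|v_l\|\le K(1-\delta/2)^l\varrho_i$.

An error in the counters can be amplified by later decrements. However, the counters are at most $i+l$ at time $l$, and they never become negative. Every product $A_{e_{l'}}\cdots A_{e_l}$ with $l'\ge l$ therefore has norm at most $\alpha^{-i-l}$. Since $1-\delta/2<\alpha$,

$$\|\zeta_{l'}\|\le K\varrho_i\sum_{l\ge0}\alpha^{-i-l-1}(1-\delta/2)^l\le K\varrho.$$

For $\varrho$ small, independently of $i$, the errors never reach the tolerance. The induction is complete.

Cycle $l$ thus accepts the word $w_{e_l}$, and its smallest damping identifies the transition $e_l$. Let $\bar\lambda$ be the smallest letter in the nonfinal words. The claims on $\lambda_k$ follow from (P2) and item 2 of Proposition 3.

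Throughout cycle $l$, the norm of the iterate is comparable to $|\tau_l|$. The cycle has $|w_{e_l}|+p$ accepted steps and multiplies $|\tau_l|$ by $t^p|g_{e_l}|$. This gives linear convergence and the two bounds on the rate.

An approximation of either quantity to within a third of its gap would decide whether $i\in\mathcal H$. □

### 5.2 Other comments

The curvature needed is modest. In (4) the residual at the solution has norm $1$, and the principal curvatures in the sense of [9] are the eigenvalues of $-B^{-1}S$. For rule (G) with $\eta_1=1/4$ and $\nu=10$, we have $b_*=17/15$. We may then take $b_->1$, so that all curvatures lie in $(-1,0)$, the extreme one being close to $-15/17$.

The model thus satisfies condition (65) of [9], and the undamped Gauss-Newton method converges locally on it. Proposition 11 of [9] associates this condition with $\lambda_k\to0$. The condition does make small dampings admissible, but Theorem 1 shows that the update rule need not select them.

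Not much less curvature would do. If $B$ is positive definite and all curvatures exceed $-3/4$, then $S\prec\frac34B$. Every trial near the solution then has $\rho>1/4$, and the damping is eventually nonincreasing.

## 6 The Limit of the Run

In this section $\nu>2$. We add two parameters that turn the origin into a saddle point. The word $w_{e^*}$ will almost annihilate the unstable direction, so the saddle holds the run for as long as the program keeps using $e^*$. Stabilization by a time-varying gain is a familiar idea in control [19]. Here the gain is the damping.

### 6.1 An unstable block annihilated by one word

Let

$$B_u=\operatorname{diag}(1,b_u),\qquad S_u=I-aa^T,\qquad a=(a_0,\gamma)^T,\qquad a_0^2>2,$$

and let $T_u(\lambda)$ be the corresponding iteration matrices. They are nonsingular for $0<\lambda<1$.

Put $\bar u=(B_u+I)^{-1}a$ and $\omega=a^T\bar u$, so that $\omega>1$. Then

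$$T_u(1)=\bar ua^T,\qquad \bar u^T(B_u+S_u)\bar u=\omega-\omega^2<0.\tag{14}$$

The matrix $B_u+S_u$ is positive on $a^\perp$, so it has one positive and one negative eigenvalue. A cycle with word $w_e$ multiplies $\bar u$ by $\omega^{p-1}m_e(\gamma)$, where

$$m_e(\gamma)=a^TT_u(w_e)\bar u$$

is a polynomial in $\gamma$.

**Proposition 5 (Selective annihilation)**
*One can choose $\varepsilon$ in Proposition 3, rationals $b_u>0$ and $a_0$, and a real $\gamma^*$, such that $m_{e^*}$ is not identically zero, $m_{e^*}(\gamma^*)=0$, and $m_e(\gamma^*)\ne0$ for every $e\ne e^*$.*

*proof:* Take $0<b_u<1-2/\nu$, and put $U=T_u(1/\nu)$. At $\gamma=0$, the matrix $U$ is diagonal, with entries

$$\mu_+=\frac{a_0^2-1+1/\nu}{1+1/\nu},\qquad \mu_-=-\frac{1-1/\nu}{b_u+1/\nu}<-1.$$

For $a_0^2$ slightly larger than $2$, we have $0<\mu_+<|\mu_-|$.

We claim that, for distinct words $w,w'$ with letters in $(0,1)$, the determinant of $T_u(w)\bar u$ and $T_u(w')\bar u$ is a nonzero polynomial in $a$. Common last letters only contribute nonzero factors, so we may remove them. The last letters then differ, if the empty word is given the last letter $1$. As $a$ tends to infinity along $(1,1)^T$, the direction of $T_u(w)\bar u$ tends to that of $(B_u+\lambda I)^{-1}(1,1)^T$, where $\lambda$ is the last letter of $w$. These directions are distinct for distinct $\lambda$, because $b_u\ne1$. The claim follows.

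Put $u_e=T_u(w_e^\circ)\bar u$, so that $m_e=a^TU^{N_e}u_e$. Let $N_0$ bound the differences $|N_e-N_{e^*}|$. By the claim, the finitely many polynomials

$$\det(Uu_{e^*},\,u_{e^*}),\qquad \det(U^Nu_e,\,U^{N'}u_{e^*})\quad(e\ne e^*,\ 0\le N,N'\le N_0)\tag{15}$$

are nonzero. Choose $a_0$ so that none of them vanishes identically in $\gamma$. Then choose $\gamma_1>0$ so small that none vanishes on $(0,\gamma_1]$, and that the eigenvalues of $U$ at $\gamma_1$ still satisfy $\mu_-<-\mu_+<0$.

At $\gamma_1$, the vector $u_{e^*}$ is not an eigenvector of $U$, by (15). Moreover, no eigenvector of $U$ is orthogonal to $a$. Indeed, such a vector would be an eigenvector of $B_u$, hence a coordinate vector, whereas $a_0\gamma_1\ne0$. It follows that $a^TU^Nu_{e^*}$ is asymptotic to a nonzero multiple of $\mu_-^N$. It is therefore negative for all large $N$ of one parity.

By item 3 of Proposition 3, we can choose a rational $\varepsilon$ for which $N_{e^*}$ is such an integer. Then $m_{e^*}(\gamma_1)<0$. On the other hand $m_{e^*}(0)>0$, since it is a product of positive numbers. So $m_{e^*}$ has a zero $\gamma^*\in(0,\gamma_1)$.

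If another $m_e$ vanished at $\gamma^*$, both $U^{N_e}u_e$ and $U^{N_{e^*}}u_{e^*}$ would lie on the line $a^\perp$. After cancelling a power of $U$, one of the determinants (15) would vanish at $\gamma^*$, which is excluded. □

### 6.2 Undecidability of the outcome

**Theorem 2 (Undecidable limit)**
*Consider rule (G) or (M) with $\nu>2$. There is a model (4) with real algebraic coefficients such that:*

1. *$J$ is coercive and has exactly three stationary points: a nondegenerate saddle at $0$, and two global minimizers.*
2. *No algorithm decides, given a rational starting point, whether the run converges to $0$.*
3. *Under (G), no algorithm decides, given a rational starting point, whether $J(x_k)$ tends to $\min J$.*

*proof:* Let $\mathcal H$ be undecidable, and take $\varepsilon$ from Proposition 5. Use the model (4) with the matrices $\hat B=B\oplus B_u$ and $\hat S=S\oplus S_u$. We shall choose $t$, then a rational $\gamma$ near $\gamma^*$, and then $\varrho$.

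**Stationary points.** $J$ is coercive because $\hat B$ is positive definite. The Hessian $\hat B+\hat S$ at $0$ is nonsingular and has one negative eigenvalue.

A stationary point $x\ne0$ satisfies $(\hat B+c\hat S)x=0$, where $c=1+\frac12x^T\hat Sx$. Then $x^T\hat Bx=2c(1-c)$, so $0<c<1$. Thus $-1/c$ is the unique eigenvalue of $\hat B^{-1}\hat S$ below $-1$, and this eigenvalue is simple. This determines $x$ up to sign, which proves item 1.

**The added block along a run.** Write $x=(x',u)$. Start with $x'\in K_i$ and $u=\tau_0\theta_0\bar u$. The trial map commutes with $u\mapsto-u$, so its second component is $T_u(\lambda)u+O(\|x\|\,\|u\|)$.

Suppose that the cycles have followed the program so far, with $\|u\|/|\tau_l|$ bounded. Then the estimates of Theorem 1 still hold for $x'$. If all $m_e(\gamma)$ are nonzero, (14) shows that cycle $l$ starts with $u=\tau_l\theta_l\big(\bar u+O(2^{-l}\varrho)\big)$, where

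$$|\theta_{l+1}|=\Gamma_{e_l}|\theta_l|\big(1+O(2^{-l}\varrho)\big),\qquad \Gamma_e=\frac{\omega^{p-1}|m_e(\gamma)|}{t^p|g_e|}.$$

Put $\Pi_l=\Gamma_{e_0}\cdots\Gamma_{e_{l-1}}$ and take $\theta_0>0$. For small $\varrho$, it follows that

$$\tfrac12\theta_0\Pi_l\le|\theta_l|\le2\theta_0\Pi_l.\tag{16}$$

There are two constants $\theta_-,\theta_+>0$, independent of small $t$ and of $\gamma$ near $\gamma^*$, with the following properties once $\varrho$ is small.

*(a) If $|\theta_l|\le\Delta:=\theta_-t^{p-1}$, then cycle $l$ follows the program.* At each trial of the cycle, $\|x'\|$ is at least a constant times $t^{p-1}|\tau_l|$, and $\|u\|$ is at most a constant times $|\tau_l\theta_l|$. Both constants are independent of $t$ and $\gamma$. By (3), the added block therefore changes the gain ratios by less than half the margin of Proposition 4.

*(b) If cycle $l$ is as in (a) and $|\theta_{l+1}|\ge\theta_+$, then it ends at a point where $J<J(0)$.* By (14), the negative contribution of $u$ then dominates the quadratic form $x^T(\hat B+\hat S)x$. The quartic term of $J$ is negligible for small $\varrho$.

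**Choice of the parameters.** For $e\ne e^*$, the factor $\Gamma_e$ has exact order $t^{-p}$, uniformly for $\gamma$ near $\gamma^*$. Fix $t$ so small that these factors are at least $\max(2,\,8\theta_+/\Delta)$, and let $\Gamma$ be an upper bound for them. Then fix a rational $\gamma$ so close to $\gamma^*$ that $0<\Gamma_{e^*}\le\Gamma^{-L}$.

By (P3), $\Pi_l\le\Gamma^L$ as long as no final edge has been used. In the final loop, $\Pi_l$ tends to infinity, by factors between $2$ and $\Gamma$.

Fix a rational $\bar\theta$ with $0<\bar\theta\le\Delta/(2\Gamma^L)$, and fix $\varrho$. Given $i$, take $\tau_0=\varrho_i/2$ and choose $\xi_0$ so that $x'$ is rational. Consider the finitely many rational starting points given by

$$\theta_0=2^{-j}\bar\theta,\qquad j\in\mathbb N,\quad j\le1+\log_2\Gamma.\tag{17}$$

**The reduction.** Suppose $i\notin\mathcal H$. By induction, (16) and (a) give $|\theta_l|\le\Delta$ for all $l$. All the runs (17) converge to $0$.

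Suppose $i\in\mathcal H$. Let $l$ be the first index with $\bar\theta\,\Pi_l>\Delta/2$. The program is then in its final loop, and $\bar\theta\,\Pi_l\le\Gamma\Delta/2$. One of the values (17) therefore satisfies

$$\Delta/4<\theta_0\Pi_l\le\Delta/2.$$

For this value, (a) applies to the cycles $0,\dots,l$, and (16) gives $|\theta_{l+1}|\ge\Gamma_{e_l}\Delta/8\ge\theta_+$. By (b), the run reaches a value $J<J(0)$. Since $J$ decreases along the run, it cannot converge to $0$.

Thus $i\in\mathcal H$ if and only if one of the runs (17) fails to converge to $0$. This proves item 2.

Under (G), the value $\lim J(x_k)$ is always a stationary value, by the usual argument, which we recall. The run stays in a compact set, on which $\rho=1+O(1/\lambda)$ for large $\lambda$. So the damping is bounded. Unless the run stops at a stationary point, infinitely many trials then have $\rho\ge\eta_1$. Each of them lowers $J$ by at least a constant times $\|\nabla J\|^2$, so $\liminf\|\nabla J(x_k)\|=0$.

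By item 1, a run that goes below $J(0)$ therefore has $J(x_k)\to\min J$. The same reduction proves item 3. □

## 7 Conclusions

The adaptive damping of the Levenberg-Marquardt algorithm has been studied as a dynamical system in its own right. For the unscaled algorithm in exact arithmetic, with rule (G) or (M) and $\nu>\max(1,\,2(1-\eta_1))$, we have proved that:

- the damping can execute any counter program, from open sets of starting points, while the run converges linearly to a strongly convex minimum;
- on one fixed model, the lower limit of the damping and the convergence rate are not computable from the starting point;
- for $\nu>2$, on another fixed model, it is undecidable whether the run ends at a saddle point.

The models have many parameters and are badly conditioned. Their second order data are tuned exactly to the values that the damping can take, so nothing is claimed about typical models or about floating point runs. The proofs do not cover smaller factors $\nu$, continuous updates of the damping, or the trust region form [16]. What they establish is that, for the two rules considered, any computable law for the asymptotic damping or the exact rate must restrict the model by more than smoothness and strong convexity.

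## A Background Results

### A.1 Counter programs

For every recursively enumerable set $\mathcal H\subset\mathbb N$, there is a counter program that halts from $(i,0,\dots,0)$ exactly when $i\in\mathcal H$. Some recursively enumerable sets are undecidable. Both facts can be found in [14]. The form used in Section 3.1 is obtained in three steps.

- For (P3), give each instruction an extra counter, equal to $1$ when that instruction is due and to $0$ otherwise. The new program sets the extra counter of the first instruction and then repeats one loop. The loop passes through an idle edge $e^*$ and tests the extra counters in turn. It resets the nonzero one, executes the corresponding instruction, and sets the extra counter of its successor.
- For (P1), subdivide every edge by two idle states, and let $e^*$ denote one of the three pieces of the former $e^*$.
- For (P2), replace the halting state by a loop of three idle states.

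### A.2 Algebraic points

A nonempty semialgebraic set defined over the real algebraic numbers contains a point with real algebraic coordinates. This is a case of the Tarski-Seidenberg transfer principle [18]. In Proposition 4 it is applied to the solutions of (12) in a small box with rational corners. The matrix $Q$ is a semialgebraic function of $X$, and it is algebraic when $X$ is.
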